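# Sequential Testing of Superiority and Non-inferiority on Any Number of Normal Endpoints with a Single-Endpoint Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many trials must show that a treatment is non-inferior on every endpoint and superior on some, and many are analysed more than once. Existing sequential procedures either split the Type I error among the endpoints or use their correlation matrix. We prove that neither is necessary for normal endpoints with known standard errors and common information times. Compute unadjusted repeated lower confidence limits from any symmetric group sequential boundary of two-sided level $2\alpha$. Once every endpoint has cleared its non-inferiority margin, move each limit halfway back to that margin. If the trial stops whenever an endpoint is shown to be inferior, the resulting bounds hold simultaneously over endpoints and analyses with probability at least $1-\alpha$, for every number of endpoints and every correlation matrix. Without that stop the error is at most $\alpha(1+\pi)$, where $\pi$ is explicit and is below $10^{-7}$ for the usual five-look O'Brien–Fleming design. Under open-ended monitoring with a Brownian confidence sequence of non-increasing radius, the level is $\alpha$ and no stop is needed. The bounds give sequential tests of superiority on at least $p$ endpoints. Among rules that depend only on the distance from the limit to the margin, the fraction one half is optimal. Two examples are given.

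## 1 Introduction

The benefit of a treatment is often measured on several endpoints, such as lung function, symptoms and rescue medication in asthma. A common requirement is that the treatment be non-inferior on all of them and superior on at least one. Similar requirements arise in online experiments with many success and guardrail metrics (Schultzberg et al., 2024). In both settings the data are inspected repeatedly, and the correlation among the endpoints is rarely known at the design stage.

For a single analysis, Tamhane and Logan (2004) combine a union-intersection test of superiority with an intersection-union test of non-inferiority. They observe that the non-inferiority requirement allows a smaller critical value for superiority. Logan and Tamhane (2008) treat claims on individual endpoints. Chen et al. (2023) compute a common adjusted level $\alpha'$ from the correlations and margins. They list sequential testing, and superiority on two or more endpoints, as further problems. They also propose simultaneous confidence limits at level $\alpha'$, but these need not have the stated coverage. For two independent endpoints their Table 1 allows $\alpha'=0.0461$, which gives coverage $0.91$ rather than $0.95$.

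Group sequential methods for multiple endpoints include the bivariate tests of Jennison and Turnbull (1993), the closed tests of Tang and Geller (1999) and the graphical procedures of Maurer and Bretz (2013). No adjustment for multiplicity is needed when all endpoints must succeed (Asakura et al., 2014). When any one of $m$ endpoints may supply the superiority claim, the available procedures divide $\alpha$ or use the joint distribution. The correlation-free tests of Brannath et al. (2009) and Ristl et al. (2016) are close in spirit to ours, but they concern two or three endpoints at one analysis. Without a non-inferiority requirement, the worst-case critical value for the largest statistic grows like $\sqrt{2\log m}$; Mulgund (2026) identifies it exactly.

We show that the non-inferiority requirement removes the dependence on both $m$ and the correlations, with no change to the single-endpoint sequential boundary. The price is one additional margin in the superiority test. For one analysis this follows quickly from Gaussian concentration, as recalled in Section 3.1. Our contribution is the sequential theorem. Applying concentration at each analysis loses a union bound over the analyses, so we compare entire paths instead.

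The proof runs the trial backward in time and uses the Gaussian isoperimetric inequality at each step. Three earlier ideas enter it. Reverse time is used for sequential inference on convex functionals by Manole and Ramdas (2023). The probit transform of a smoothed indicator is central in Bakry and Ledoux (1996). Iterated smoothing and thresholding is the scheme of Merriman et al. (1994).

Section 2 fixes the notation. Section 3 gives the procedure, its error bound and its critical values. Section 4 treats open-ended monitoring and Section 5 sharpness. Examples and discussion follow in Sections 6 and 7, and the proofs are in the Appendix.

## 2 Preliminaries and Notations

Consider a two-arm trial whose responses are $m$-variate normal with a common covariance matrix. Let $\theta_k$ be the mean difference on endpoint $k$, and let $\epsilon_k\ge0$ and $\eta_k\ge0$ be prespecified margins. The null hypotheses are

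$$H_{0k}^{NI}:\theta_k\le-\eta_k,\qquad H_{0k}^{S}:\theta_k\le\epsilon_k,\qquad k=1,\dots,m.$$

Analyses take place at fixed information fractions $0<t_1<\dots<t_J=1$. Here $t_j$ is proportional to $(1/n_{1j}+1/n_{2j})^{-1}$, where $n_{1j},n_{2j}$ are the cumulative group sizes. The estimated differences have the joint distribution of

$$\hat\theta_{jk}=\theta_k+s_kW_k(t_j)/t_j,\tag{1}$$

where $s_k>0$ is the final standard error and $(W_1,\dots,W_m)$ is a Brownian motion with unit variances and correlation matrix $R$. The matrix $R$ is unknown and may be singular. The $s_k$ are taken as known except in Corollary 2.

Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $B$ for a standard one-dimensional Brownian motion. Let $z_1,\dots,z_J>0$ be any symmetric boundary for one endpoint, so that

$$P\{|B(t_j)|/\sqrt{t_j}\ge z_j\text{ for some }j\}\le2\alpha.\tag{2}$$

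The Pocock, O'Brien–Fleming and symmetric error-spending boundaries are of this form (Jennison and Turnbull, 2000). The unadjusted repeated confidence limits are

$$L_{jk}=\hat\theta_{jk}-s_kg_j,\qquad U_{jk}=\hat\theta_{jk}+s_kg_j,\qquad g_j=z_j/\sqrt{t_j}.$$

As in Chen et al. (2023), define the test statistics and the combined standardized margin by

$$T^{NI}_{jk}=\frac{\hat\theta_{jk}+\eta_k}{s_k/\sqrt{t_j}},\qquad T^{S}_{jk}=\frac{\hat\theta_{jk}-\epsilon_k}{s_k/\sqrt{t_j}},\qquad c_{jk}=\frac{\epsilon_k+\eta_k}{s_k/\sqrt{t_j}}.$$

## 3 A Sequential Approach

At analysis $j$, proceed as follows.

1. *Inferiority stop.* If $U_{jk}\le-\eta_k$ for some $k$, end the trial with no further statement.
2. *Gate.* The gate is open if every endpoint $k$ has had $L_{ik}\ge-\eta_k$ at some analysis $i\le j$. The analysis $i$ may differ between endpoints.
3. *Report.* If the gate is open, state that

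$$\theta_k>\Lambda_{jk}:=-\eta_k+\tfrac12\max(L_{jk}+\eta_k,\,0),\qquad k=1,\dots,m.\tag{3}$$

Let $\gamma$ be the probability that at least one statement (3), at any analysis, is false. Stopping for any other reason only removes statements and cannot increase $\gamma$.

### 3.1 Type I error probability

Choose unit vectors $a_1,\dots,a_m\in\mathbb R^m$ with Gram matrix $R$, and put $u_j=1/t_j$ and $u_{J+1}=0$. Comparing covariances, we may write

$$W_k(t_j)/t_j=\langle a_k,X_j\rangle,\qquad X_j=X(u_j),$$

where $X$ is a standard Brownian motion in $\mathbb R^m$. Read backward, $X_{J+1}=0,X_J,\dots,X_1$ is a random walk. Its step from $X_j$ to $X_{j-1}$ is $N(0,\Delta_jI)$, where $\Delta_j=u_{j-1}-u_j$.

Put $e_k=(\theta_k+\eta_k)/s_k$ and

$$N(x)=\min_k\{\langle a_k,x\rangle+e_k\},\qquad M(x)=\max_k\{\langle a_k,x\rangle-e_k\}=-N(-x).\tag{4}$$

All endpoints clear their margins at analysis $j$ exactly when $N(X_j)\ge g_j$. If all $e_k>0$, some bound in (3) is false exactly when $M(X_j)\ge g_j$. The halving in (3) is what produces the symmetry in (4).

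For $J=1$ this symmetry is enough. One of $M(X_1)$ and $N(X_1)$ has a non-positive median. Being a 1-Lipschitz function of $X_1$, it reaches $g_1$ with probability at most $\bar\Phi(z_1)$.

For several analyses we need more. Define

$$G(x)=\min\{M(x),N(x)\},\qquad D(x)=\max\{0,G(x),G(-x)\}.$$

Thus $D(x)$ is the distance from zero to the interval with endpoints $M(x)$ and $N(x)$. The next lemma bounds $D(X_j)$ by a process that is, step by step, stochastically smaller than the absolute error of a single endpoint. Throughout, $\xi\sim N(0,I_m)$ and $\zeta\sim N(0,1)$.

**Lemma 1.** *For any unit vectors $a_k$, real numbers $e_k$ and steps $\Delta_j>0$, there are continuous functions $r_1,\dots,r_{J+1}$ on $\mathbb R^m$ such that $r_j\ge D$, $r_j(0)=0$, and*

$$P\{r_{j-1}(x+\sqrt{\Delta_j}\,\xi)>b\}\le P\{|r_j(x)+\sqrt{\Delta_j}\,\zeta|>b\}\tag{5}$$

*for all $x\in\mathbb R^m$, $b\ge0$ and $2\le j\le J+1$.*

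Appendix A.1 contains the proof. The main result follows from this lemma.

**Theorem 1.** *Assume (1) and (2). For every $m$, every correlation matrix $R$, every $\theta$ and all margins:*

*(a) the procedure satisfies $\gamma\le\alpha$;*

*(b) if Step 1 is omitted, then $\gamma\le\alpha(1+\pi)$, where*

$$\pi=\max_{j\le J}\ \sum_{i<j}\bar\Phi\left(\frac{z_i\sqrt{t_j}+z_j\sqrt{t_i}}{\sqrt{t_j-t_i}}\right).\tag{6}$$

The proof is in Appendix A.2. If (2) is an equality, the bound in (a) is attained at $m=1$ and $\theta_1=-\eta_1$.

The constant $\pi$ bounds the chance that one endpoint travels from one boundary to the other. For an O'Brien–Fleming boundary $z_j=C/\sqrt{t_j}$, each argument in (6) is at least $2\sqrt2\,C$, because $(t_i+t_j)^2\ge8t_i(t_j-t_i)$. At $\alpha=0.025$ this gives $\pi\le2(J-1)\times10^{-8}$. For the Pocock boundary with five equally spaced analyses, $z_j=2.413$ and $\pi<5\times10^{-5}$. For these designs it therefore matters very little whether the inferiority stop is binding.

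### 3.2 Critical values

The bounds (3) translate into the following tests.

**Corollary 1.** *Under the assumptions of Theorem 1, reject all the $H^{NI}_{0k}$ once every endpoint has had $T^{NI}_{ik}\ge z_i$ at some analysis $i$. From the analysis at which this is completed onward, reject $H^S_{0k}$ whenever*

$$T^S_{jk}\ge z_j+c_{jk}.\tag{7}$$

*The familywise error rate over all $2m$ hypotheses is at most $\alpha$ with Step 1, and at most $\alpha(1+\pi)$ without it. The same bounds hold, simultaneously for all $p$, for the claim of non-inferiority on all endpoints and superiority on at least $p$.*

Indeed, (7) is equivalent to $L_{jk}\ge2\epsilon_k+\eta_k$, which implies $\Lambda_{jk}\ge\epsilon_k$. A false rejection therefore makes a statement (3) false. No multivariate integration is required.

Estimated standard errors and non-normal outcomes are handled as follows.

**Corollary 2.** *Replace $s_k$ at analysis $j$ by a positive statistic $\tilde s_{jk}$.*

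*(a) Under (1) and (2), with Step 1 omitted,*
$$\gamma\le\alpha(1+\pi)+P\{\tilde s_{jk}<s_k\text{ for some }j,k\}.$$

*(b) Fix $m$, the $t_j$ and a boundary satisfying (2). Consider a sequence of trials in which the $(\hat\theta_{jk}-\theta_k)/s_k$ converge jointly in distribution to the $W_k(t_j)/t_j$, and $\tilde s_{jk}/s_k\to1$ in probability. Then $\limsup\gamma$ obeys the bounds of Theorem 1, however $\theta$ and the margins vary along the sequence.*

The proof is in Appendix A.3. Part (a) gives a finite-sample guarantee when the $\tilde s_{jk}$ are chi-squared upper confidence limits.

## 4 Type I Error Probability under Open-Ended Monitoring

Now let (1) hold along an arbitrary fixed sequence $0<t_1<t_2<\cdots$, for example with an analysis after every pair of patients. Let $g$ be a positive, continuous, non-increasing function on $(0,\infty)$ with

$$P\{B(t)/t\ge g(t)\text{ for some }t>0\}\le\alpha.\tag{8}$$

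One example is Wald's line $g(t)=\lambda/2+\log(1/\alpha)/(\lambda t)$ with $\lambda>0$. Another is the normal mixture boundary of Robbins (1970),

$$g(t)=t^{-1}\sqrt{(t+\tau)\log\{(t+\tau)/(\tau\alpha^2)\}},\qquad\tau>0.$$

**Theorem 2.** *Assume (1) and (8), and apply Steps 2 and 3 with $g_j=g(t_j)$. Then $\gamma\le\alpha$ for every $m$, every $R$, every $\theta$ and all margins.*

The proof is in Appendix A.4. Condition (8) is one-sided and no inferiority stop is used. The guarantee covers all analyses at once, so the sample size may be chosen from the data in any way.

## 5 Sharpness

The procedure gives up half of the distance to the margin, and it does not use bounds from analyses before the gate opened. Both restrictions are needed, even for independent endpoints.

**Theorem 3.** *Assume (1). Fix any analysis times, any boundary $z_1,\dots,z_J$ and a common margin $\eta_k=\eta$.*

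*(a) Replace $\Lambda_{jk}$ by $-\eta+\psi(L_{jk}+\eta)$, where $\psi$ is a fixed non-decreasing real function with $\psi(x_0)>x_0/2$ for some $x_0>0$. Then, with or without Step 1, the supremum of $\gamma$ over $m$, $\theta$ and the $s_k$ is one, already for $R=I$.*

*(b) Let $J\ge2$ and omit Step 1. If the bounds (3) from earlier analyses are also reported when the gate opens, the same supremum is again one.*

The proof is in Appendix A.5. The theorem does not exclude improvements that use $m$, $R$ or the sizes of the standard errors.

## 6 Examples

### 6.1 Example 1

Take five equally spaced analyses, $\alpha=0.025$ and the O'Brien–Fleming boundary $z_j=2.040/\sqrt{t_j}$. Let $c$ be a common standardized margin at the final analysis, so that $c_{jk}=c\sqrt{t_j}$. Table 1 compares (7) with O'Brien–Fleming boundaries at level $\alpha/m$.

**Table 1.** Critical values for five analyses.

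| $t_j$ | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|---|
| Non-inferiority, any $m$ | 4.56 | 3.23 | 2.63 | 2.28 | 2.04 |
| Superiority by (7), $c=0.5$, any $m$ | 4.79 | 3.54 | 3.02 | 2.73 | 2.54 |
| Superiority by (7), $c=1$, any $m$ | 5.01 | 3.86 | 3.41 | 3.18 | 3.04 |
| Bonferroni, $m=5$ | 5.86 | 4.14 | 3.38 | 2.93 | 2.62 |
| Bonferroni, $m=100$ (lower bounds) | 7.78 | 5.50 | 4.49 | 3.89 | 3.48 |

The new critical values are most favorable at early analyses, with small margins, or with many endpoints. With few endpoints and wide margins the Bonferroni values are smaller. The choice between the two must be made at the design stage.

### 6.2 Example 2

Chen et al. (2023) report an asthma trial with 34 and 35 patients and four endpoints. For illustration, regard these data as the first of two equally spaced Pocock analyses, so that $z_1=2.178$ at $\alpha=0.025$. Treat the pooled standard deviations as known, and take $\epsilon_k=0$ and $\eta_k$ equal to $0.1$ standard deviations.

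**Table 2.** Simultaneous bounds for the asthma data.

| | FEV$_1$ | Symptom score | Peak flow | Medication use |
|---|---|---|---|---|
| Difference | 8.3 | 0.52 | 14.9 | 0.34 |
| Standard deviation | 11.5 | 0.96 | 22.3 | 0.66 |
| $L_{1k}$ | 2.27 | 0.017 | 3.20 | −0.006 |
| $\Lambda_{1k}$ | 0.56 | −0.040 | 0.49 | −0.036 |

The gate opens, and the trial could stop with superiority on FEV$_1$ and peak flow. With margins of $0.2$ standard deviations the gate also opens, but no $\Lambda_{1k}$ is positive. Superiority could then be tested again at the second analysis, without retesting non-inferiority.

## 7 Discussions and Conclusions

Requiring non-inferiority on all endpoints caps the cost of searching among them for superiority, and the cap survives interim analyses. In model (1), a single-endpoint boundary gives strong familywise error control and simultaneous lower bounds for every number of endpoints and every correlation matrix. Informally, normal errors that are dispersed enough to inflate the best endpoint are equally able to depress the worst one and keep the gate closed.

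The results have three limitations. The margins must be fixed in advance, and all endpoints must share the same information times. The exact statements assume known standard errors, and we have not obtained an exact version for sequential $t$ statistics. Finally, (7) is conservative for small $m$, and we have not determined the least favorable correlation matrix for a given $m$.

## A Appendix

### A.1 Proof of Lemma 1

We use two standard facts about $\xi\sim N(0,I_m)$.

* **Neyman–Pearson bound.** If $P(\xi\in S)=\Phi(v)$, then $P(\xi+h\in S)\le\Phi(v+|h|)$ for every $h\in\mathbb R^m$.
* **Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If $P(\xi\in S)=\Phi(v)$, then $P\{\operatorname{dist}(\xi,S)\le b\}\ge\Phi(v+b)$ for every $b\ge0$.

If $G\le0$ everywhere, take $r_j=0$. Assume from now on that the open set $\{G>0\}$ is non-empty.

*Step 1: a class of functions.* Let $\mathcal C$ consist of the 1-Lipschitz functions $\Gamma:\mathbb R^m\to\mathbb R$ with

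$$\Gamma(x)\le N(x)\quad\text{and}\quad\Gamma(x)+\Gamma(-x)\le0\qquad\text{for all }x.$$

By (4), every function $\Gamma\le N$ satisfies

$$G(x)+\Gamma(-x)\le M(x)+N(-x)=0.$$

Taking $\Gamma=G$ shows that $G\in\mathcal C$. The same inequality, used at $x$ and at $-x$, shows that

$$\Gamma\in\mathcal C\quad\Longrightarrow\quad\max(G,\Gamma)\in\mathcal C.\tag{9}$$

*Step 2: an operator preserving the class.* Let $\Gamma\in\mathcal C$ with $\Gamma\ge G$, and let $\Delta>0$. Define

$$Q_\Delta\Gamma(x)=\sqrt\Delta\;\Phi^{-1}\big(P\{\Gamma(x+\sqrt\Delta\,\xi)>0\}\big).$$

The probability is positive because $\Gamma\ge G$. Since $\Gamma\le N$, it is at most $\Phi\{(\langle a_k,x\rangle+e_k)/\sqrt\Delta\}$ for every $k$. Hence $Q_\Delta\Gamma$ is finite and at most $N$. It is 1-Lipschitz by the Neyman–Pearson bound.

The events $\{\Gamma(x+\sqrt\Delta\xi)>0\}$ and $\{\Gamma(-x-\sqrt\Delta\xi)>0\}$ are disjoint, so their probabilities sum to at most one. As $\xi$ is symmetric, this gives $Q_\Delta\Gamma(x)+Q_\Delta\Gamma(-x)\le0$. Thus $Q_\Delta\Gamma\in\mathcal C$.

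Apply isoperimetry to $S=\{w:\Gamma(x+\sqrt\Delta w)\le0\}$. For $w$ within distance $b/\sqrt\Delta$ of $S$ we have $\Gamma(x+\sqrt\Delta w)\le b$. Therefore

$$P\{\Gamma(x+\sqrt\Delta\,\xi)>b\}\le\Phi\left(\frac{Q_\Delta\Gamma(x)-b}{\sqrt\Delta}\right),\qquad b\ge0.\tag{10}$$

*Step 3: the construction.* Set

$$\Gamma_1=G,\qquad\Gamma_j=\max(G,\,Q_{\Delta_j}\Gamma_{j-1}),\qquad r_j(x)=\max\{0,\Gamma_j(x),\Gamma_j(-x)\}.$$

By Steps 1 and 2, each $\Gamma_j$ lies in $\mathcal C$ and is at least $G$. Hence $r_j\ge D$ and $r_j(0)=0$.

Fix $x$, and put $v=Q_{\Delta_j}\Gamma_{j-1}(x)$ and $v'=-Q_{\Delta_j}\Gamma_{j-1}(-x)$. Then $v\le v'$. Let $y$ be the point of $[v,v']$ nearest to zero, so that

$$|y|=\max(0,v,-v')\le r_j(x).$$

Apply (10) at $x$ and at $-x$. The left side of (5) is then at most

$$\Phi\left(\frac{v-b}{\sqrt{\Delta_j}}\right)+\Phi\left(\frac{-v'-b}{\sqrt{\Delta_j}}\right)\le\Phi\left(\frac{y-b}{\sqrt{\Delta_j}}\right)+\Phi\left(\frac{-y-b}{\sqrt{\Delta_j}}\right)=P\{|y+\sqrt{\Delta_j}\zeta|>b\}.$$

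The last probability is a non-decreasing function of $|y|$, which proves (5). □

### A.2 Proof of Theorem 1

We treat both parts together, with $\kappa=1$ in (a) and $\kappa=1+\pi$ in (b). The $X_j$ are defined for all $j$, whether or not the trial has stopped. Let $\mathcal F_j=\sigma(X_i:i\ge j)$.

*Step 1: one endpoint.* A *backward path from $y$ at $j$* is a sequence $b_i=y+B(u_i-u_j)$, $1\le i\le j$. Let $V_j(y)$ be the probability that $|b_i|\ge g_i$ for some $i\le j$, with the convention $g_{J+1}=\infty$. By (2), $V_{J+1}(0)\le2\alpha$. Also $V_1(y)=1\{|y|\ge g_1\}$ and

$$V_j(y)=\max\big[1\{|y|\ge g_j\},\ EV_{j-1}(y+\sqrt{\Delta_j}\zeta)\big].\tag{11}$$

By induction, $V_j$ is even and non-decreasing in $|y|$.

In case (b), say that the path *rises* if $b_i\ge g_i$ for some $i\le j$. In case (a), require in addition that $b_{i'}>-g_{i'}$ for all $i'<i$. Either event is preserved when the path is shifted upward. Its probability $H_j(y)$ is therefore non-decreasing in $y$. We claim that

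$$H_j(y)+H_j(-y)\le\kappa V_j(y).\tag{12}$$

In case (a) this is an equality, because the exit with the smallest index is either upward or downward.

In case (b), the left side is $V_j(y)$ plus the probability of reaching both boundaries. Condition on the path from index $j$ down to the largest $i$ with $|b_i|\ge g_i$. Reaching the opposite boundary at $i'<i$ requires an increment of at least $g_i+g_{i'}$ in a specified direction, and that increment has variance $u_{i'}-u_i$. By the union bound, the conditional probability is at most

$$\sum_{i'<i}\bar\Phi\left(\frac{g_i+g_{i'}}{\sqrt{u_{i'}-u_i}}\right)\le\pi.$$

This proves (12). It also shows that, in case (b),

$$H_j(y)\le\pi\qquad\text{for }y\le-g_j.\tag{13}$$

*Step 2: the error event.* Suppose first that $e_k\le0$ for some $k$. A statement can be made only if the path $\langle a_k,X_i\rangle+e_k$ rises. Hence, by (12),

$$\gamma\le H_{J+1}(e_k)\le H_{J+1}(0)\le\kappa\alpha.$$

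If all $e_k>0$, then $\gamma=P(A)$, where $A$ is the event that some index $j_0\le J$ satisfies the following conditions.

* (i) $M(X_{j_0})\ge g_{j_0}$.
* (ii) For every $k$ there is an $i\le j_0$ with $\langle a_k,X_i\rangle+e_k\ge g_i$.
* (iii) In case (a) only, $N(X_i)>-g_i$ for all $i\le j_0$.

We prove $P(A)\le\kappa\alpha$ for arbitrary real $e_k$. Let $A'$ be the same event with $-X$ in place of $X$. Then $P(A')=P(A)$.

In case (a), $A$ and $A'$ are disjoint. To see this, suppose they occur with indices $j_0$ and $j_0'$. Condition (i) for $A'$ says that $N(X_{j_0'})\le-g_{j_0'}$, so (iii) for $A$ gives $j_0'>j_0$. By symmetry $j_0>j_0'$, a contradiction.

*Step 3: a backward stopping time.* Let $\nu$ be the largest $j\le J$ with $M(X_j)\ge g_j$ or $N(X_j)\le-g_j$, and let $\nu=0$ if there is none. Then $\{\nu=j\}\in\mathcal F_j$ for $j\ge1$. On $A$ or $A'$, the corresponding index is at most $\nu$.

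By (5) and (11), the sequence $V_j(r_j(X_j))$, $j=J+1,J,\dots,1$, is a non-negative supermartingale that starts at $V_{J+1}(0)$. Optional stopping and $D\le r_j$ give

$$E[V_\nu(D(X_\nu));\,\nu\ge1]\le2\alpha.\tag{14}$$

*Step 4: conditioning at $\nu$.* Work on $\{\nu=j\}$, condition on $\mathcal F_j$, and write $x=X_j$. Let $l$ be the first index attaining the minimum in $N(x)$. Then $\langle a_l,X_i\rangle+e_l$, $i\le j$, is a backward path from $N(x)$, and it rises on $A$. The same argument applies to $-X$. Hence

$$P(A\mid\mathcal F_j)+P(A'\mid\mathcal F_j)\le H_j(N(x))+H_j(-M(x)).\tag{15}$$

We show that the left side is at most $\kappa V_j(D(x))$.

If $N(x)\le M(x)$, choose $y\in[N(x),M(x)]$ with $|y|=D(x)$. By monotonicity and (12), the right side of (15) is at most

$$H_j(y)+H_j(-y)\le\kappa V_j(D(x)).$$

If $M(x)<N(x)$, the definition of $\nu$ forces either $g_j\le M(x)<N(x)$ or $M(x)<N(x)\le-g_j$. So $D(x)\ge g_j$ and $V_j(D(x))=1$. In case (a), the left side of (15) is at most one by disjointness. In case (b), the right side is at most $1+\pi$ by (13).

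Taking expectations and using (14), we obtain $2P(A)\le2\kappa\alpha$. □

### A.3 Proof of Corollary 2

(a) When all $\tilde s_{jk}\ge s_k$, each $L_{jk}$ is at most its known-variance value. The gate then opens no earlier, and the bounds are no larger. An error on this event implies an error of the known-variance procedure.

(b) Take a subsequence along which $\gamma$ tends to its upper limit. Refine it so that each $e_k$ converges in $[-\infty,\infty]$ and is either always positive or always non-positive.

If some $e_k\le0$, an error requires the standardized error path of that endpoint to rise, with boundaries $g_j\tilde s_{jk}/s_k$. The probability of this tends to $H_{J+1}(0)\le\kappa\alpha$.

Otherwise, the error event is a fixed Boolean combination of finitely many inequalities, and ties have limiting probability zero. Its probability therefore tends to $P(A)$ for the limiting $e_k$, with the endpoints for which $e_k\to\infty$ deleted. If no endpoint remains, the limit is zero. Appendix A.2 gives $P(A)\le\kappa\alpha$ for all real $e_k$. □

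### A.4 Proof of Theorem 2

By monotone convergence it suffices to treat the first $J$ analyses. If some $e_k\le0$, the gate can open only if $\langle a_k,X_i\rangle\ge g_i$ for some $i$, and (8) applies. Otherwise the error event $A$ is given by (i) and (ii) of Appendix A.2.

Let $P_\Delta\Gamma(x)=E\Gamma(x+\sqrt\Delta\xi)$. This operator preserves $\mathcal C$. It preserves the Lipschitz constant, it fixes the affine functions whose minimum is $N$, and it commutes with $x\mapsto-x$. The proof of (9) did not require $\{G>0\}$ to be non-empty. Hence the functions

$$\Gamma_1=G,\qquad\Gamma_j=\max(G,\,P_{\Delta_j}\Gamma_{j-1})$$

all lie in $\mathcal C$. In particular, $\Gamma_{J+1}(0)\le0$.

For $u_j\le u<u_{j-1}$, set $h(u)=\nabla P_{u_{j-1}-u}\Gamma_{j-1}(X(u))$. Then $|h(u)|\le1$, and Itô's formula gives

$$\Gamma_{j-1}(X_{j-1})=P_{\Delta_j}\Gamma_{j-1}(X_j)+\int_{u_j}^{u_{j-1}}\langle h,dX\rangle\le\Gamma_j(X_j)+\int_{u_j}^{u_{j-1}}\langle h,dX\rangle.$$

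Summing these inequalities, we obtain

$$G(X_j)\le\int_0^{u_j}\langle h,dX\rangle,\qquad j=1,\dots,J.\tag{16}$$

Let $\nu$ be the largest $j\le J$ with $M(X_j)\ge g_j$. If $\nu$ exists, let $l$ be the first index attaining $N(X_\nu)$, and replace $h(u)$ by $a_l$ for $u>u_\nu$. The new integrand is predictable. Its integral $Z$ is a continuous martingale with $Z(0)=0$ and $\langle Z\rangle_u\le u$.

On $A$, the index $\nu$ exists and there are two possibilities.

* If $N(X_\nu)\ge g_\nu$, then $Z(u_\nu)\ge G(X_\nu)\ge g_\nu$ by (16).
* Otherwise $G(X_\nu)=N(X_\nu)$. Then (16) gives $Z(u_i)\ge\langle a_l,X_i\rangle+e_l$ for all $i\le\nu$. By (ii), the right side is at least $g_i$ for some such $i$.

In both cases $Z(u_i)\ge g(1/u_i)>0$ for some $i$.

By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Chapter V), $Z(u)=\beta(\langle Z\rangle_u)$ for a standard Brownian motion $\beta$, possibly on an enlarged probability space. With $v=\langle Z\rangle_{u_i}\in(0,u_i]$, the monotonicity of $g$ yields

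$$\beta(v)\ge g(1/u_i)\ge g(1/v).$$

The process $B(t)=t\beta(1/t)$ is a standard Brownian motion, and $B(t)/t\ge g(t)$ at $t=1/v$. Hence $P(A)\le\alpha$ by (8). □

### A.5 Proof of Theorem 3

Take $R=I$, $\theta_k=-\eta+\delta$ and $s_k=d\sqrt{t_1/(2\log m)}$, with constants $\delta,d>0$. The maximum of $m$ independent standard normal variables, divided by $\sqrt{2\log m}$, tends to one in probability. So, as $m\to\infty$,

$$\max_k(L_{jk}+\eta)\to\delta+d\sqrt{t_1/t_j},\qquad\min_k(L_{jk}+\eta)\to\delta-d\sqrt{t_1/t_j}$$

in probability.

(a) Let $\delta=\psi(x_0)$ and choose $d$ with $\max(0,x_0-\delta)<d<\delta$. With probability tending to one, at the first analysis Step 1 does not stop the trial, the gate opens, and some $L_{1k}+\eta$ exceeds $x_0$. The bound reported for that endpoint is at least $-\eta+\psi(x_0)=\theta_k$, so the statement is false.

(b) Choose $\delta<d<\delta\sqrt{t_2/t_1}$. With probability tending to one, the gate is open at the second analysis. Moreover $\max_k\Lambda_{1k}\to-\eta+(\delta+d)/2>\theta_k$, so a bound from the first analysis is false. □

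## References

Asakura, K., Hamasaki, T., Sugimoto, T., Hayashi, K., Evans, S. R. and Sozu, T. (2014). Sample size determination in group-sequential clinical trials with two co-primary endpoints. *Stat. Med.* 33, 2897–2913.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 259–281.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Brannath, W., Bretz, F., Maurer, W. and Sarkar, S. (2009). Trimmed weighted Simes' test for two one-sided hypotheses with arbitrarily correlated test statistics. *Biom. J.* 51, 885–898.

Chen, W., Zhao, N., Qin, G. and Chen, J. (2023). A unified approach to simultaneous testing of superiority and non-inferiority on multiple endpoints in clinical trials. arXiv:2307.00189.

Jennison, C. and Turnbull, B. W. (1993). Group sequential tests for bivariate response. *Biometrics* 49, 741–752.

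Jennison, C. and Turnbull, B. W. (2000). *Group Sequential Methods with Applications to Clinical Trials*. Chapman & Hall/CRC.

Logan, B. R. and Tamhane, A. C. (2008). Superiority inferences on individual endpoints following noninferiority testing in clinical trials. *Biom. J.* 50, 693–703.

Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* 69, 4641–4658.

Maurer, W. and Bretz, F. (2013). Multiple testing in group sequential trials using graphical approaches. *Stat. Biopharm. Res.* 5, 311–320.

Merriman, B., Bence, J. K. and Osher, S. J. (1994). Motion of multiple junctions: a level set approach. *J. Comput. Phys.* 112, 334–363.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

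Ristl, R., Frommlet, F., Koch, A. and Posch, M. (2016). Fallback tests for co-primary endpoints. *Stat. Med.* 35, 2669–2686.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409.

Schultzberg, M., Ankargren, S. and Frånberg, M. (2024). Risk-aware product decisions in A/B tests with multiple metrics. arXiv:2402.11609.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9, 9–18.

Tamhane, A. C. and Logan, B. R. (2004). A superiority-equivalence approach to one-sided tests on multiple endpoints in clinical trials. *Biometrika* 91, 715–727.

Tang, D.-I. and Geller, N. L. (1999). Closed testing procedures for group sequential clinical trials with multiple endpoints. *Biometrics* 55, 1188–1192.
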